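# Distributed Balanced Clustering within a Factor of 5 + ε

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the weighted balanced $k$-center problem, the demands of $n$ points must be assigned to $k$ centers of capacity $L$ so that the longest assignment is as short as possible. For data split among $m$ machines, Mirjalali and Zarrabi-Zadeh obtained an approximation factor of 49 in general metrics, and of $5+\varepsilon$ in metrics of bounded doubling dimension. We obtain $5+\varepsilon$ in every metric space, which matches the best centralized factor up to $\varepsilon$. The algorithm is randomized, runs in polynomial time, and respects both $k$ and $L$ exactly. It uses logarithmically many rounds and $m\cdot\mathrm{poly}(k,\log n)$ words of communication. Two variants reach the same factor, one with $O(mk+k^3\log k)$ words, and the other in a constant number of rounds on $m^2$ machines.

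## 1 Introduction

Large data sets are often clustered in order to be stored or processed in pieces. Such a clustering has to be computed without gathering the data in one place, and none of its clusters may be too large.

The *weighted balanced $k$-center* problem models this task. Each point of a metric space has a demand, and $k$ centers of capacity $L$ must serve all demands while minimizing the largest service distance. We ask how much of the approximation quality is lost when the points are spread over several machines.

**Related Work.** Bar-Ilan *et al.* [2] gave the first constant factor for the centralized problem. Khuller and Sussmann [8] obtained the factor $\beta=5$ for soft capacities, the version considered here. To our knowledge, this is still the best polynomial-time bound. Smaller factors are known in time exponential in $k$ [4, 6].

In the distributed setting, Bateni *et al.* [3] achieved $32\beta$. Mirjalali and Zarrabi-Zadeh [10] achieved $9\beta+4=49$ deterministically, with a constant number of rounds and $O(mk)$ communication. They also achieved $5+\varepsilon$ for bounded doubling dimension, with communication exponential in the dimension. Their later article [11] lowers the general factor to $5\beta+2=27$. Without capacities, additional rounds are known to recover the centralized factor up to $\varepsilon$ [7].

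**Our Results.** We prove that the factor $5+\varepsilon$ is attainable in polynomial time for every metric and every partition of the data. The table lists the resources, for fixed $\varepsilon,\gamma>0$.

| Instances | Rounds | Other resources | Result |
|---|---|---|---|
| all | $O(\log nk)$ | $m\cdot\mathrm{poly}(k,\log n)$ words | Theorem 1 |
| all | $O(\log k)$ | $mn^{\gamma}\,\mathrm{poly}(k)$ words | Theorem 1 |
| equal cluster sizes | $O(1)$ | $mn^{\gamma}\,\mathrm{poly}(k)$ words | Corollary 1 |
| all | $O(k)$ | $O(mk+k^3\log k)$ words | Theorem 2 |
| all, with $m\ge n^\gamma$ | $O(1)$ | $m^2$ machines of memory $O(n/m+mk+k^3\log k)$ | Theorem 3 |

A polynomial-time factor below 5 would also improve the centralized bound. The better factor has a price: unlike [10], our algorithms are randomized, and none of them has constant rounds and $O(mk)$ communication simultaneously.

From Khuller and Sussmann [8] we take the tree of well-separated points along which leftover demand is passed. They grow it in a connected component of the threshold graph, but edges between different machines are hard to detect. We therefore grow trees in smaller pieces, which we call districts. Passing demand between districts may waste capacity, and we charge this waste to capacity that the optimum leaves unused. We also use proportional allocation [1], iterated sampling [5], filtering of spanning forests [9], and greedy selection performed first locally and then centrally [12].

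Section 2 fixes the notation. Section 3 gives the main algorithm, and Section 4 gives the two variants.

## 2 Preliminaries

The input is a set $S$ of $n$ points with a metric $d$, positive integer demands $w(x)$, and integers $k\ge2$ and $L$ with $W:=w(S)\le kL$. A *clustering* opens at most $k$ centers at points of $S$, possibly several at the same point. It assigns every unit of demand to a center, with at most $L$ units per center. Its *cost* is the largest distance between a unit and its center, and OPT is the least cost.

Machine $i$ stores $S_i$, where $S_1,\dots,S_m$ partition $S$. Except in Theorem 3, machines communicate only with a central machine. A word holds a point, a distance, or an integer of logarithmic length. A machine can evaluate $d$ on the points it holds. Bounds on time, rounds and communication are in expectation. We write $z_+=\max(z,0)$.

A *test* for a radius $r$ either returns a clustering of cost at most $5r$ or rejects. If $r\ge\mathrm{OPT}$, it may reject only with probability $O(1/n)$.

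**Observation 1.** *For fixed $\varepsilon>0$, a constant number of tests, plus $O(1)$ rounds and $O(mk)$ words, give a $(5+\varepsilon)$-approximation with probability $1-O(1/n)$.*

*Proof.* Corollary 1 of [10] gives, in polynomial time and within these resources, a clustering of cost $R\le49\,\mathrm{OPT}$. Start with $r_0=R/49$ and $r_1=R/5$. Test the midpoint, and let it replace $r_0$ on rejection and $r_1$ on success. Unless a test errs, $r_0\le\mathrm{OPT}$ and we hold a clustering of cost at most $5r_1$. Stop when $r_1-r_0\le\varepsilon R/245$. □

From now on $r$ is fixed. The *ball* of $x$ is $B(x)=\{y\in S:d(x,y)\le r\}$. The graph $G$ joins points of $S$ at distance at most $r$.

When $r\ge\mathrm{OPT}$, we fix an optimal solution with exactly $k$ centers, some possibly idle. The *slack* of one of its centers is $L$ minus its load. For $V\subseteq S$, let $k_V$ be the number of optimal centers in $V$, and let $s_V$ be their total slack. If no edge of $G$ leaves $V$, then

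$$k_VL=w(V)+s_V. \tag{1}$$

**Definition 1.** An *anchored district* is a set $V\subseteq S$ together with a set $M_V\subseteq V$ of *anchors* and a tree on $M_V$, such that:

- anchors are more than $2r$ apart, and tree edges have length at most $3r$;
- every point of $V$ is within $5r$ of $M_V$;
- $B(u)\subseteq V$ for every anchor $u$.

Suppose that $S$ is partitioned into anchored districts and $r\ge\mathrm{OPT}$. For each anchor $u$, choose an optimal center $c(u)$ serving part of its demand. This center lies in the district of $u$. Since anchors of one district are more than $2r$ apart, the centers $c(u)$ are all distinct. In particular, there are at most $k$ anchors.

To *grow anchors in $X$ with step $\rho$*, start from any point of $X$. While some point of $X$ has distance in $(2r,2r+\rho]$ from the set of anchors, make it an anchor and join it to the nearest earlier one.

**Observation 2.** *If any two points of $X$ are connected within $X$ by steps of length at most $\rho$, then growth ends with all of $X$ within $2r$ of the anchors.*

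Otherwise, walk from an anchor to a point farther than $2r$ from all anchors. The first such point on the walk could still be added.

## 3 Distributed Weighted Balanced k-Center

Algorithm 1 is our test. It has an integer parameter $\Lambda$ with $2\le\Lambda\le n$, and it uses

$$\eta=\frac{L}{8k^3},\qquad \tau=2k^2\eta=\frac{L}{4k}.$$

We may assume $L\ge 400k^2(8k^3)^2$. Otherwise $n\le W=\mathrm{poly}(k)$, so the central machine can collect the input and apply the 5-approximation of [8].

---

**Algorithm 1** Test for a radius $r$

**Input:** sets $S_1,\dots,S_m$, demands $w$, and numbers $k,L,r$
**Output:** a clustering of cost at most $5r$, or rejection

1. Broadcast $O(k^8\log n)$ points sampled in proportion to demand. From them, each machine computes an estimate $e(x)$ of $w(B(x))$ for each of its points.
2. Find a small set $F$ whose balls cover $S$ (Lemma 3), and use it to split $S$ into regions.
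3. Split the regions into anchored districts (Lemma 4).
4. Allocate the demand to the anchors (Lemma 2, with $\theta=\eta/L$).
5. In each region, apply whichever of Plans A and B needs fewer centers (Lemmas 5 and 6).
6. Reject if a step has failed or more than $k$ centers are open. Otherwise send the assignment to the machines.

---

By Hoeffding's inequality, with probability $1-O(1/n)$,

$$|e(x)-w(B(x))|\le\eta\quad\text{for all }x\in S. \tag{2}$$

We begin with the rounding step. It extends the passing argument of [8] by allowing a node to borrow from its parent.

**Lemma 1.** *Let each node $u$ of a tree hold $a(u)$ movable units and some fixed units, with $A$ units in total. Define the* shortage *as $\sigma=\sum_u(L-a(u))_+$. In polynomial time, we can move some movable units, each across one edge, so that the resulting loads satisfy*

$$\sum_u\left\lceil\frac{\mathrm{load}(u)}{L}\right\rceil\le\left\lceil\frac{A+(\sigma-L)_+}{L}\right\rceil.$$

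*Proof.* Add $(\sigma-L)_+$ movable dummy units so that the shortage is at most $L$, and update $a$ accordingly. Root the tree, and add fixed dummies at the root to round the total up to a multiple of $L$. It now suffices to make every load a multiple of $L$.

Let $\sigma_u\le L$ be the shortage in the subtree of $u$. We process the nodes bottom-up, and show that each non-root node $u$ borrows at most $\sigma_u$ of its parent's original movable units. By induction, the children of any node $u$ together borrow

$$t\le\sigma_u-(L-a(u))_+\le a(u)$$

units, so $u$ can supply them.

For a non-root $u$, let $\rho$ be its load modulo $L$ after its children have been processed. If $\rho\le a(u)-t$, then $u$ hands $\rho$ of its original movable units to its parent. Otherwise it borrows $L-\rho<L-a(u)+t\le\sigma_u$ units. In either case its load becomes a multiple of $L$ and never changes again. The final load of the root is then a multiple of $L$ as well. □

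Now consider a partition into anchored districts, and let $M$ be the set of all anchors, with $|M|\le k$. For $u\in M_V$, let $N(u)$ be the set of points of $V$ within $2r$ of $u$. For $I\subseteq M$, put $N(I)=\bigcup_{u\in I}N(u)$ and

$$\mathrm{def}(I)=L|I|-w(N(I)),\qquad D_V=\max_{I\subseteq M_V}\mathrm{def}(I).$$

An *allocation* gives each unit at a point $x\in N(M)$ to an anchor $u$ with $x\in N(u)$, as a movable unit. Every other unit goes to the nearest anchor of its district, as a fixed unit. After Lemma 1 is applied, every unit is within $5r$ of the anchor holding it. Let $\sigma_V$ be the shortage of district $V$. Anchors in $I$ receive movable units only from $N(I)$, so $\sigma_V\ge D_V$.

**Lemma 2.** *Let $0<\theta\le1$ and $L\ge400k^2/\theta^2$. An allocation with $\sigma_V\le D_V+\theta L$ for all districts can be found in $O(1)$ rounds, using $O(mk+k^3\theta^{-2}\log(k/\theta))$ words.*

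*Proof.* We use the proportional rule of Agrawal *et al.* [1]. Let $\delta=\theta/(8k)$, $\lambda=1+\delta$, $g=\lceil\log_\lambda(k/\delta)\rceil$ and $P=(k+1)g$. Given prices $p\in\{0,\dots,P\}^M$, a point $x\in N(M)$ divides its demand among the anchors $u$ with $x\in N(u)$, in proportion to $\lambda^{-p(u)}$. Let $\ell_p(u)$ be the resulting load.

The central machine collects $\nu$ independent samples, drawn in proportion to demand, and gives each the weight $W/\nu$. Let $\tilde w$ and $\tilde\ell_p$ denote the resulting weights and loads. There are at most $2^k((P+1)^k+1)$ quantities $\ell_p(J)$ and $w(N(J))$ with $J\subseteq M$. For a suitable $\nu=O(k\delta^{-2}\log(k/\theta))$, Hoeffding's inequality shows that, with probability at least $0.9$, all of them are estimated within $\delta W$.

Start from $p=0$. While some $u$ has $\tilde\ell_p(u)>\lambda L$ and $p(u)<P$, increase $p(u)$ by one. This divides its load by at most $\lambda$ and decreases no other load. Hence every anchor with a positive price has load at least $L$.

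At the end, one of the blocks $\{ig+1,\dots,(i+1)g\}$, for $0\le i\le k$, contains no price. Let $I=\{u:p(u)\le ig\}$ for that block. Anchors in $I$ have load at most $\lambda L$, and all others have load at least $L$. A point of $N(I)$ sends at most a fraction $k\lambda^{-g}\le\delta$ of its weight outside $I$. Therefore

$$\sum_u(L-\tilde\ell_p(u))_+\le\sum_{u\in I}\big(\lambda L-\tilde\ell_p(u)\big)\le L|I|-\tilde w(N(I))+2\delta kL.$$

The left side equals $\max_J(L|J|-\tilde\ell_p(J))$. Thus, if the estimates are accurate,

$$\sum_u(L-\ell_p(u))_+\le\mathrm{def}(I)+4\delta kL=\mathrm{def}(I)+\theta L/2.$$

Broadcast $p$ and $I$. Each point $x\in N(M)$ independently rounds its shares as follows. It lays them out as consecutive intervals of $[0,w(x))$, and counts the points of a uniformly shifted copy of $\mathbb Z$ in each interval. This preserves the total and all expectations, and each variance is at most the corresponding mean. The integer loads $a(u)$ therefore satisfy

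$$\mathbb E\sum_u|a(u)-\ell_p(u)|\le\sum_u\sqrt{\ell_p(u)}\le k\sqrt L\le\theta L/20.$$

By Markov's inequality, we obtain $\sum_V\sigma_V\le\mathrm{def}(I)+\theta L$ with overall probability at least $0.8$.

The central machine checks this inequality exactly, using $O(k)$ numbers from each machine, and repeats the procedure if it fails. Once it holds, the lemma follows from $\mathrm{def}(I)\le\sum_VD_V$ and $\sigma_V\ge D_V$. □

Next we construct the cover. For a set $Z\subseteq S$, call two of its points *related* if they lie in a common ball $B(x)$ with $x\in S$. The *classes* of $Z$ are those of the transitive closure of this relation. Every ball meets at most one class. Hence there are at most $k$ classes if $r\ge\mathrm{OPT}$.

Classes can be computed in $O(1)$ rounds with $O(m|Z|)$ words. After $Z$ is broadcast, each machine sends a spanning forest of the relations witnessed by its own points, with a witness $x$ for each edge. The central machine keeps a spanning forest of the union.

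**Lemma 3.** *Let $r\ge\mathrm{OPT}$. In $O(\log n/\log\Lambda)$ rounds, with probability $1-O(1/n)$, we can find sets $F\subseteq Z\subseteq S$ of size $\mathrm{poly}(k,\Lambda,\log n)$ such that:*

1. *the balls around $F$ cover $S$;*
2. *for each $f\in F$, there is an optimal center $c$ with $e(c)\le e(f)$ such that $B(c)$ and $B(f)$ meet the same class of $Z$.*

*Proof.* Put $t=8k^2\Lambda$ and $\nu=\lceil4\Lambda(t^2+2)\ln(n+1)\rceil$. In each phase, draw $\nu$ independent uniform samples from the points not yet covered, broadcast them, and compute their classes. Samples are counted with multiplicity.

Each machine scans its points in non-increasing order of $e$. It *selects* a point if its ball contains at least $\nu/t$ samples missed by that machine's earlier selections. It sends its selections, of which there are at most $t$.

The central machine scans all received points in non-increasing order of $e$. Call a class *open* while more than $2k\nu/t$ of its samples are uncovered by $F$. A point is added to $F$ if its ball meets an open class and contains at least $\nu/t^2$ uncovered samples. At most $t^2$ points are added in the phase.

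We claim that whenever a class $J$ is open, there are an optimal center $c$ whose ball meets $J$ and an unscanned received point $x$ with $e(x)\ge e(c)$. Suppose not, and consider any optimal center $c$ whose ball meets $J$. Its machine selected at most $t$ points with estimates at least $e(c)$ that cover all but $\nu/t$ of the samples in $B(c)$. All of these points have been scanned while $J$ was open. Each of their balls therefore contains at most $\nu/t^2$ uncovered samples of $J$. So $B(c)$ contains at most $2\nu/t$ uncovered samples. The optimal balls cover $J$, so $J$ is not open, a contradiction.

Apply the claim just before a point $f$ is scanned and added. Since $f$ has the largest estimate among unscanned points, this gives the second property, where $Z$ consists of $F$ and all samples.

The claim also shows that no class is open at the end of the scan. At most $2k^2\nu/t=\nu/(4\Lambda)$ samples then remain uncovered.

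Consider a fixed family of at most $t^2$ balls that misses more than a $1/\Lambda$ fraction of the previously uncovered points. By the Chernoff bound, it misses at most $\nu/(4\Lambda)$ samples with probability at most $\exp(-\nu/(4\Lambda))$. There are at most $(n+1)^{t^2}$ such families. Thus, except with probability $(n+1)^{-2}$, the phase divides the number of uncovered points by at least $\Lambda$. We run $\lfloor\log_\Lambda n\rfloor+1$ phases, and report failure if a point remains uncovered. □

For each ordered pair $f,f'\in F$, the central machine obtains a point $q(f,f')\in S$ within $r$ of $f$ and within $2r$ of $f'$, if one exists. We say that $f$ and $f'$ are *linked* if both $q(f,f')$ and $q(f',f)$ exist. A *region* is the union of the balls around one connected component of $F$ under links.

If $x\in B(f)$, $y\in B(f')$ and $d(x,y)\le r$, then $x$ and $y$ show that $f$ and $f'$ are linked. Hence the regions partition $S$, no edge of $G$ leaves a region, and (1) applies to regions. A region need not be connected in $G$, so we subdivide it.

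**Lemma 4.** *Let $r\ge\mathrm{OPT}$. In $O(\log k)$ further rounds, with probability $1-O(1/n)$, we can partition the regions into anchored districts so that each district $V$ has the following properties.*

1. *For every $x\in V$, we have $w(B(x)\setminus V)\le\eta$.*
2. *For every $f\in F\cap V$, some optimal center $c\in V$ has $e(c)\le e(f)$.*
3. *Every point of $F$ linked to a point of $F\cap V$ is within $4r$ of $M_V$.*

*Proof.* Add to $Z$ another $O(k^4|F|\log n)$ points sampled in proportion to demand. With probability $1-O(1/n)$, the set $Z$ now meets every intersection $B(x)\cap B(f)$, with $x\in S$ and $f\in F$, of weight more than $\eta/|F|$.

Each ball $B(x)$ meets exactly one class of $Z$, since it contains a point of $F$. Grouping the points $x$ by this class gives at most $k$ *initial districts*. Property 2 follows from Lemma 3.

For property 1, let $y\in B(x)$ lie in a district other than that of $x$, and take $f\in F$ with $y\in B(f)$. Then $f$ lies in the district of $y$. Thus $B(x)$ and $B(f)$ meet different classes, and their intersection avoids $Z$. It has weight at most $\eta/|F|$, and summing over $f$ proves the property. Properties 1 and 2 are preserved when districts are merged.

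For each district $V$, the central machine maintains a set $R_V\subseteq V$ that induces a connected subgraph of $G$. Initially it consists of the class of $V$, the witnesses of its spanning tree, and the points $q(f,f')$ with $f\in F\cap V$. Every point of $V$ is within $r$ of $R_V$. A district is *finished* if it has anchors that satisfy Definition 1 and are within $2r$ of every point of $R_V$. Initially no district is finished.

In each stage, the current districts, described by their points of $Z$, and the sets $R_V$ are broadcast. For each $b\in\bigcup_VR_V$ and each district $V'$, the central machine obtains a point $y(b,V')\in B(b)\cap V'$, if one exists. It then performs the following exploration separately for each unfinished district $U$, without further communication.

Start with the family $\mathcal F(U)=\{U\}$, the set $X=R_U$, and one anchor in $X$. Apply these rules until neither applies.

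- If $y(b,V')$ exists for an anchor $b$ and a district $V'\notin\mathcal F(U)$, add $V'$ to $\mathcal F(U)$, and add $R_{V'}\cup\{y(b,V')\}$ to $X$.
- Grow one more anchor in $X$ with step $r$.

The set $X$ stays connected. A point added as $y(b,V')$ is within $r$ of the anchor $b$, so it cannot become an anchor. Thus every anchor is one of the broadcast points, and its ball lies in the union of $\mathcal F(U)$ when the exploration ends. By Observation 2, all of $X$ is within $2r$ of the anchors. Every point of the union is therefore within $3r$ of them.

If $\mathcal F(U)$ is disjoint from the families of all other unfinished districts, merge it into one finished district, with these anchors and with the set $X$. Group the remaining families by the transitive closure of intersection. Merge each group into one unfinished district, whose set is the union of the corresponding sets $X$. This union is connected. Finished districts that belong to no family remain unchanged.

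Each new unfinished district contains at least two old unfinished districts. Hence all districts are finished after $\lfloor\log_2k\rfloor+1$ stages. Each stage adds at most $k^2$ points to the sets $R_V$. Every district is connected in $G$, so it lies in one region.

Finally, let $f\in F\cap V$ be linked to $f'$. The point $q(f,f')\in R_V$ is within $2r$ of both $M_V$ and $f'$. This proves property 3. □

We now describe two ways of serving a region $\Gamma$. The first succeeds if the optimum has some slack in $\Gamma$, and the second if it has almost none.

**Plan A.** Links connect the districts of $\Gamma$. Choose a spanning tree on these districts and a root $V_0$. For each $V\ne V_0$, take a point $f_V\in F\cap V$ linked to a point of the parent district, and put

$$b_V=\max\{\sigma_V,\;L-w(B(f_V)\cap V)\}.$$

Process the non-root districts bottom-up. In $V$, add $b_V$ dummy units, placed so that its shortage becomes zero. Let $\rho$ be the number of units it now holds, modulo $L$. The dummies and the demand in $B(f_V)\cap V$ comprise at least $L$ units. Remove $\rho$ of these units.

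Discard the removed dummies. Give the removed real units, as fixed units, to an anchor of the parent within $4r$ of $f_V$. Such an anchor exists by Lemma 4, and it is within $5r$ of these units.

The district $V$ now holds a multiple of $L$ units, and its shortage is at most $\rho<L$. Lemma 1 serves it with at most one center per $L$ units. Finally, apply Lemma 1 to $V_0$. The cost is at most $5r$, and the number of centers is at most

$$\left\lceil\frac{w(\Gamma)+\sum_{V\ne V_0}b_V+(\sigma_{V_0}-L)_+}{L}\right\rceil. \tag{3}$$

The central machine collects the weights appearing in (3), and chooses the root that minimizes it.

In the next two lemmas, we assume $r\ge\mathrm{OPT}$, inequality (2), and the conclusions of the preceding lemmas.

**Lemma 5.** *If some optimal center in $\Gamma$ has slack at least $\tau$, then Plan A opens at most $k_\Gamma$ centers.*

*Proof.* Let $V$ be a district and $I\subseteq M_V$. The centers $c(u)$ with $u\in I$ are distinct and lie in $V$. By property 1 of Lemma 4, all but $\eta$ of the demand served by $c(u)$ lies in $N(u)$. Hence $\mathrm{def}(I)\le s_V+k\eta$, and Lemma 2 gives

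$$\sigma_V\le s_V+(k+1)\eta.$$

For $f\in F\cap V$, take the center $c$ from property 2. By property 1 and (2),

$$w(B(f)\cap V)\ge e(f)-2\eta\ge e(c)-2\eta\ge w(B(c))-3\eta\ge L-s_V-3\eta.$$

Thus both $\sigma_V$ and $b_V$ are at most $s_V+2k\eta$. Over at most $k$ districts, the error terms sum to at most $\tau$.

Consider a root with $s_{V_0}\ge\tau$. If $\sigma_{V_0}\le L$, the numerator of (3) is at most $w(\Gamma)+s_\Gamma-s_{V_0}+\tau$. Otherwise it is at most $w(\Gamma)+s_\Gamma+\tau-L$. By (1), both quantities are at most $k_\Gamma L$. □

**Plan B.** Call a point $x$ *heavy* if $e(x)\ge L-\tau-\eta$. This plan ignores the districts, and it applies when all points of $F\cap\Gamma$ are heavy.

Join two points of $F\cap\Gamma$ if some heavy point of $\Gamma$ is within $2r$ of both. As before, the central machine obtains a spanning forest of this relation, with heavy witnesses. A *part* is the union of the balls around one component of this forest on $F\cap\Gamma$.

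Parts are disjoint: if $B(f)$ meets $B(f')$, then $f$ itself is a witness joining $f$ and $f'$. Moreover, the ball of every heavy point $x\in\Gamma$ lies in one part. Indeed, it is covered by balls around points of $F\cap\Gamma$ within $2r$ of $x$, and $x$ joins all of these points.

In each part, grow anchors with step $2r$ among its points of $F$ and its witnesses. Tree edges have length at most $4r$. By Observation 2, every point of the part is within $3r$ of an anchor. The anchors' balls are disjoint and lie in the part. Give the demand of $B(u)$ to the anchor $u$ as movable units. Give all other demand to the nearest anchor of its part as fixed units. Lemma 1 then yields an assignment of cost at most $5r$.

**Lemma 6.** *If every optimal center in $\Gamma$ has slack less than $\tau$, then Plan B applies and opens at most $k_\Gamma$ centers.*

*Proof.* By (2), all optimal centers in $\Gamma$ are heavy. For $f\in F\cap\Gamma$, the center given by Lemma 3 is connected to $f$ in $G$, and so lies in $\Gamma$. Hence $f$ is heavy too.

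The ball of a heavy point has weight at least $L-2\tau\ge L/2$. There are therefore at most $2k$ anchors, and their total shortage is at most $4k\tau=L$. By Lemma 1, a part $Y$ needs at most $\lceil w(Y)/L\rceil$ centers. Each optimal center in $\Gamma$ serves only one part, so these numbers sum to at most $k_\Gamma$. □

**Theorem 1.** *Fix $\varepsilon>0$, and let $2\le\Lambda\le n$. In every metric space and for every partition of the input, a polynomial-time distributed algorithm returns a clustering whose cost is at most $(5+\varepsilon)\mathrm{OPT}$ with probability $1-O(1/n)$. It uses $O(\log k+\log n/\log\Lambda)$ rounds and $m\cdot\mathrm{poly}(k,\Lambda,\log n)$ words.*

*Proof.* Both plans have cost at most $5r$, whatever the random choices. If $r\ge\mathrm{OPT}$, then with probability $1-O(1/n)$ all steps succeed. Lemmas 5 and 6 then bound the number of centers by $\sum_\Gamma k_\Gamma=k$. We reject as soon as there are more than $k$ initial districts or more than $k$ final district anchors, so the resource bounds also hold for $r<\mathrm{OPT}$. Every set that is sent has size $\mathrm{poly}(k,\Lambda,\log n)$.

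It remains to deliver the assignment. The *type* of a unit records its initial anchor, whether it is movable, and, in Plan A, whether it lies in the ball $B(f_V)$ of its district. Units of one type are interchangeable in both plans. The machines report their counts of each type, and the central machine carries out the plans on these counts. It then tells each machine how many units of each type to assign to each center.

Thus Algorithm 1 is a test, and Observation 1 completes the proof. □

The first two rows of the table follow by taking $\Lambda=2$ and $\Lambda=n^{\Theta(\gamma)}$, respectively.

**Corollary 1.** *If $L=\lceil W/k\rceil$, then for every fixed $\gamma>0$ the factor $5+\varepsilon$ is attainable in $O(1)$ rounds with $mn^\gamma\,\mathrm{poly}(k)$ words.*

*Proof.* The total slack is $kL-W<k\le\tau$, so Lemma 6 applies to every region. Its proof does not use districts, so steps 3 and 4 can be omitted. Take $\Lambda=n^{\Theta(\gamma)}$. □

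## 4 Less Communication or Fewer Rounds

Call a district *closed* if no edge of $G$ leaves it. Closed districts cost more to find, but they need neither the cover nor the two plans. In this section we assume only $L\ge400k^2$. Otherwise $W<400k^3$, and the instance is solved centrally.

**Lemma 7.** *Given a partition into closed anchored districts, a test needs $O(1)$ further rounds and $O(mk+k^3\log k)$ words.*

*Proof.* Reject if there are more than $k$ anchors. Apply Lemma 2 with $\theta=1$, and then Lemma 1 in each district. District $V$ uses at most $\lceil(w(V)+D_V)/L\rceil$ centers. Reject if more than $k$ are used in total.

If $r\ge\mathrm{OPT}$, all demand served by $c(u)$ lies in $N(u)$. Hence $D_V\le s_V$, and by (1) the district uses at most $k_V$ centers.

There are $O(k)$ pairs consisting of a type and a possible destination anchor. Filling the centers at each anchor one after another produces $O(k)$ pairs of a type and a center. The assignment therefore takes $O(k)$ words per machine. □

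**Theorem 2.** *The approximation guarantee of Theorem 1 is attainable in polynomial time with $O(mk+k^3\log k)$ words and $O(k)$ rounds.*

*Proof.* Let $X$ be the set of points not yet placed in a district. Grow anchors in $X$ with step $r$ for as long as possible. The points of $X$ within $2r$ of these anchors form the next district. Every other point of $X$ is farther than $3r$ from the anchors, and so has no neighbor in this district. Repeating the process therefore gives closed anchored districts.

Finding and broadcasting one anchor takes $O(1)$ rounds and $O(m)$ words. All anchors are more than $2r$ apart, so we may reject when there are $k+1$ of them. Apply Lemma 7 and Observation 1. □

The last variant uses the massively parallel model. Any two machines may communicate, and in each round a machine sends and receives at most as many words as fit in its memory.

**Theorem 3.** *Fix $\gamma>0$, and suppose that $m\ge n^\gamma$ and $|S_i|=O(n/m)$ for all $i$. The approximation guarantee of Theorem 1 is attainable in polynomial time and $O(1)$ rounds, on $m^2$ machines with memory $O(n/m+mk+k^3\log k)$ each.*

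*Proof.* The districts will be the connected components of $G$. Machine $(i,j)$ stores $S_i\cup S_j$, so every edge of $G$ is seen by some machine.

To copy $S_i$, cut it into $m$ nearly equal blocks, and let machine $(i,l)$ forward block $l$ to all machines that need it. The same routing distributes $O(1)$ words of labels per point. In reverse, it selects one of $m$ answers for each point. These operations use $O(n/m+m)$ words per machine.

Let $h=\lceil\sqrt m\rceil$, and start with $Z=\emptyset$. Call a point *settled* if it has a path of at most two edges to $Z$. In each phase, add $kh$ uniform samples of the unsettled points to $Z$, and broadcast them along a tree of fan-out $h$. Points within one edge of $Z$ are recognized locally. The machines $(i,j)$ then find the points within two edges. Each settled point $x$ records such a path and its endpoint $z(x)\in Z$, with $z(x)=x$ for $x\in Z$.

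If $r\ge\mathrm{OPT}$, the $n'$ unsettled points can be split into $k$ groups, each inside an optimal ball. One sample from a group settles the whole group. For group sizes $n_1,\dots,n_k$, the expected number of points left is at most

$$\sum_i n_i\exp(-khn_i/n')\le n'/h.$$

After $\lceil4/\gamma\rceil$ phases, all points are therefore settled with probability at least $1-1/n$. Otherwise we reject.

Form a graph on $Z$ with an edge $z(x)z(y)$ for each edge $xy$ of $G$. Its components correspond to those of $G$. Each machine computes a spanning forest of the edges it sees, storing with each edge a corresponding path of at most five edges in $G$. Merge these forests along a tree of fan-in $h$ and depth at most four, keeping only a spanning forest at each node [9]. This uses memory $O(h|Z|)=O(mk)$.

In each component of $G$, the points of $Z$ and the surviving paths form a connected set. Grow anchors in this set with step $r$, and reject if there are more than $k$ in total. By Observation 2, every point of the component is within $4r$ of its anchors. The components are thus closed anchored districts. Broadcast the anchors and the component labels of $Z$, and apply Lemma 7 and Observation 1. □

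## 5 Conclusion

We showed that the factor $5+\varepsilon$ for distributed weighted balanced $k$-center requires no assumption on the metric. The $\log k$ term in Theorem 1 comes only from the merging stages of Lemma 4. We removed it for equal cluster sizes, and for all instances when $m^2$ machines are available. We leave open whether it can be removed in general with the communication of Theorem 1. It also remains open whether a factor below 5 is possible in polynomial time, even on a single machine.

## References

1. S. Agrawal, M. Zadimoghaddam, and V. Mirrokni. Proportional allocation: Simple, distributed, and diverse matching with high entropy. In *Proc. ICML*, pages 99–108, 2018.
2. J. Bar-Ilan, G. Kortsarz, and D. Peleg. How to allocate network centers. *J. Algorithms*, 15(3):385–415, 1993.
3. M. Bateni, A. Bhaskara, S. Lattanzi, and V. Mirrokni. Distributed balanced clustering via mapping coresets. In *Proc. NIPS*, pages 2591–2599, 2014.
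4. H. Ding. Balanced k-center clustering when k is a constant. In *Proc. CCCG*, pages 179–184, 2017.
5. A. Ene, S. Im, and B. Moseley. Fast clustering using MapReduce. In *Proc. KDD*, pages 681–689, 2011.
6. D. Goyal and R. Jaiswal. Tight FPT approximation for constrained k-center and k-supplier. *Theoret. Comput. Sci.*, 2023.
7. A. Haqi and H. Zarrabi-Zadeh. Almost optimal massively parallel algorithms for k-center clustering and diversity maximization. In *Proc. SPAA*, 2023.
8. S. Khuller and Y. J. Sussmann. The capacitated k-center problem. *SIAM J. Discrete Math.*, 13(3):403–418, 2000.
9. S. Lattanzi, B. Moseley, S. Suri, and S. Vassilvitskii. Filtering: A method for solving graph problems in MapReduce. In *Proc. SPAA*, 2011.
10. K. Mirjalali and H. Zarrabi-Zadeh. Improved algorithms for distributed balanced clustering. In *Proc. TTCS*, LNCS 12281, 2020.
11. K. Mirjalali and H. Zarrabi-Zadeh. Massively parallel and streaming algorithms for balanced clustering. *Theoret. Comput. Sci.*, 2024.
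12. B. Mirzasoleiman, A. Karbasi, R. Sarkar, and A. Krause. Distributed submodular maximization: Identifying representative elements in massive data. In *Proc. NIPS*, 2013.
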